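# Sharp Exponents for Fourier Invariant Regression of Coulomb Energies

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many radial Fourier invariants are needed to regress a Coulomb energy in the worst case. For neutral systems of $N$ bounded, uniformly separated point charges, the best linear regression from $M$ frequencies has error $\min(N^{5/3}M^{-19/18},N^2M^{-3/2})$. A fixed small error per atom thus takes about $N^{12/19}$ frequencies, whereas a uniform frequency grid needs at least order $N$. The upper bound rests on a sampling theorem: about $\sqrt n$ random spheres estimate the energy that any $n$-sparse measure has in a frequency octave. For separated nuclei with Lipschitz electronic densities and bounded charge in a ball of radius $D$, an error $\epsilon$ takes about $\min(D\epsilon^{-1/3},\epsilon^{-8/9})$ frequencies, even with nonlinear regression. Logarithmically many wavelet invariants suffice in both settings.

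## 1 Introduction

Electrostatic interactions decay slowly, so a learned molecular energy needs descriptors that see the whole molecule. A natural choice is the average of $|\hat\rho|^2$ over a sphere of radius $\alpha$, where $\rho$ is the charge density. It is invariant to isometries and to the labelling of atoms.

Hirn, Mallat and Poilvert [9] compare these Fourier invariants with wavelet invariants on the Coulomb energy. For a fixed $\rho$, they obtain an error $O(\epsilon^{1-\delta})$ from $O(\epsilon^{-2})$ equally spaced frequencies. They note that higher order quadratures reduce the count to $O(\epsilon^{-1-\delta'})$. With wavelets they need only $O(|\log\epsilon|)$ terms. Both results are upper bounds, so they leave open whether a better choice of frequencies could close the gap.

Expansions in the same functions appear in the sparse cardinal sine decomposition of Alouges and Aussal [1] and in recent long range neural force fields [7]. For the planar analogue, Averseng [2] proves that $O(D\log\epsilon^{-1})$ frequencies suffice, where $D$ is the ratio of the largest to the smallest distance. We know of no earlier lower bound for arbitrary frequencies and weights. This paper shows that the Fourier bounds of [9] can be improved by a power, finds the optimal powers, and so proves that the exponential advantage of wavelets persists.

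Section 2 defines the regressions and two classes of densities. Section 3 proves the main tool. In one dimension, about $n$ random frequencies preserve the norm of all $n$-sparse signals [10, 4]. We show that in three dimensions about $\sqrt n$ random spheres do so within an octave, and that the exponent $1/2$ is optimal. Sampling by blocks has been studied in general in [3]. Our proof uses the curvature of the sphere, through wave packets [6] at two different scales.

Section 4 finds the optimal linear regression error for $N$ separated point charges. The rate $M^{-3/2}$ in one of its regimes is familiar from stratified Monte Carlo quadrature [8]. It also appears in the work on sparse trigonometric approximation begun by Ismagilov and Maiorov (see [11]). That rate alone gives $N^{2/3}$ frequencies for a fixed error per atom. The sampling theorem lowers this to $N^{12/19}$, and a needle of charged discs facing a distant spherical cap shows that this exponent is optimal.

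Section 5 adds a Lipschitz electronic density, as in [9]. The lower bound there is a pair of densities with different energies whose Fourier transforms agree on every sampled sphere. It therefore applies to any regression algorithm that uses those spheres.

## 2 Coulomb Energy Regression

We write $\lesssim$ for inequality up to an absolute constant, and logarithms are in base 2. For a finite measure $\rho$ on $\mathbb R^3$, let $\|\rho\|_1$ be its total variation and $\hat\rho(\omega)=\int e^{-i\omega\cdot x}d\rho(x)$. The Fourier invariants of [9] are $\|\hat\rho_\alpha\|_1=\int_{S^2}|\hat\rho(\alpha\eta)|\,d\eta$ and
$$\|\hat\rho_\alpha\|_2^2=\int_{S^2}|\hat\rho(\alpha\eta)|^2d\eta=4\pi\iint \operatorname{sinc}(\alpha|x-y|)\,d\rho(x)\,d\bar\rho(y),\tag{1}$$
where $\operatorname{sinc}t=\sin t/t$.

Put $V(x)=1/|x|$. The Coulomb energy is $U(\rho)=\iint V(x-y)\,d\rho\,d\rho$, with the self-interaction of each point charge $z_k\delta_{r_k}$ omitted. A *Fourier regression with $M$ frequencies* is
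$$\tilde U(\rho)=w_0\sum_kz_k^2+\sum_{m=1}^M\Big(w_m\|\hat\rho_{\alpha_m}\|_2^2+w_m'\|\hat\rho_{\alpha_m}\|_1\Big),\tag{2}$$
with arbitrary $\alpha_m>0$ and real weights. The first term lets the regression remove the self-interactions contained in (1).

We consider two classes of neutral densities. In both, point charges are *separated*: $|r_k-r_l|\ge1$ for $k\ne l$.

1. **Point charges.** $\mathcal P_N$ consists of the neutral sums $\sum_kz_k\delta_{r_k}$ of at most $N$ charges $z_k\in[-1,1]$.
2. **Nuclei and electrons.** For $1\le D\le\infty$, $\mathcal L_D$ consists of the neutral densities $\sum_kz_k\delta_{r_k}-\rho_0$ supported in $\{|x|\le D\}$. The sum is finite, $z_k>0$, $\sum z_k\le1$, and $\rho_0\ge0$ is 1-Lipschitz.

Let $\phi_0(x)=c\exp(-1/(1-4|x|^2))$ on $|x|<1/2$, with integral one, and let $\phi=\phi_0*\phi_0$. We use the standard Gevrey bounds $\|\Delta^i\phi_0\|_\infty\le C^{i+1}((2i)!)^2$ and $|\hat\phi(\alpha)|\lesssim e^{-c\sqrt\alpha}$.

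For any smooth radial $\varphi$ of integral one supported in the unit ball, define
$$U_\varphi(\rho)=\iint V*\varphi(x-y)\,d\rho\,d\rho=\frac1{2\pi^2}\int_0^\infty\hat\varphi(\alpha)\|\hat\rho_\alpha\|_2^2\,d\alpha.\tag{3}$$
By Newton's theorem, $V*\varphi=V$ for $|x|\ge1$. Hence $U-U_\varphi$ is a fixed multiple of $\sum z_k^2$ on $\mathcal P_N$.

The wavelet bound of [9] is uniform on both classes. Suppose $\hat\psi\in C_c^\infty(\mathbb R^3\setminus\{0\})$ satisfies their Littlewood–Paley condition. The quadratic wavelet invariants are then multiples of $\iint K_j(x-y)\,d\rho\,d\rho$, where $K_j=2^{-j}K(2^{-j}\cdot)$, $K$ is Schwartz and $\sum_jK_j=V$. We have $|K_j(x)|\lesssim2^{-|j|}$ for $|x|\ge1$, $\|K_j\|_\infty\lesssim 2^{-j}$ and $\|K_j\|_1\lesssim 2^{2j}$. After removing self-interactions, the scales $|j|\le J$ therefore give an error $O(2^{-J}N^2)$ on $\mathcal P_N$ and $O(2^{-J})$ on $\mathcal L_D$.

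## 3 Sampling on Random Spheres

For a finite complex measure $f$, let $\|f\|_\square^2=\sum_Q|f|(Q)^2$, summed over the cubes of the unit grid. Since $\hat\phi_0\ge\cos1$ on $|\omega|\le2$,
$$\int_1^2\|\hat f_\alpha\|_2^2\,d\alpha\lesssim\|f*\phi_0\|_2^2\lesssim\|f\|_\square^2.\tag{4}$$
Given $n\ge1$, put
$$[f]^2=\|f\|_\square^2+\|f\|_1^2/n.$$
If $f$ is *$n$-sparse*, meaning that it is carried by $n$ unit cubes, then $[f]^2\le2\|f\|_\square^2$. Both $\|f\|_\square^2$ and $[f]^2$ are superadditive over restrictions of $f$ to disjoint sets. Rigid motions change them by a bounded factor.

**Theorem 1.** *Let $M\ge2$ and let $\alpha_1,\dots,\alpha_M$ be independent and uniform in $[1,2]$. With probability at least $1-1/M$, for all $n\ge1$ with $\sqrt n\log^3M\le M$, all $\beta\in C^1[1,2]$ and all finite measures $f$,*
$$\Big|\frac1M\sum_m\beta(\alpha_m)\|\hat f_{\alpha_m}\|_2^2-\int_1^2\beta(\alpha)\|\hat f_\alpha\|_2^2\,d\alpha\Big|\lesssim\|\beta\|_{C^1}\frac{n^{1/4}\log^{5/2}M}{\sqrt M}\,[f]^2.$$

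*Proof.* Assume $\|\beta\|_{C^1}\le1$. Set
$$\mathcal D(F)=\frac1M\sum_m\beta(\alpha_m)F(\alpha_m)-\int_1^2\beta F,\qquad\kappa=\Big(\frac{\log^3M}M\Big)^{1/2},\qquad\ell=400\sqrt n.$$
Thus $\kappa\sqrt\ell\le20$. Let $A$ be the Banach algebra of functions on $[1,2]$ with norm
$$\|p\|_A=\inf\Big\{\int(1+|t|/M^2)^{1/4}d|\mu|(t):\ p(\alpha)=\int e^{i\alpha t}d\mu(t)\Big\}.$$
We write $\|p\|_2$ for the norm of $L^2[1,2]$. Randomness enters only through the following consequence of [4].

**Lemma 2.** *With probability at least $1-1/M$, for all such $\beta$ and all $p,q\in A$,*
$$|\mathcal D(p\bar q)|\lesssim\kappa\big(\|p\|_A\|q\|_2+\|p\|_2\|q\|_A\big)+\kappa^2\|p\|_A\|q\|_A.$$

*Reduction to one distance.* Let $Q(f,g)(\alpha)=\int_{S^2}\hat f(\alpha\eta)\overline{\hat g(\alpha\eta)}\,d\eta$. Suppose $\ell\le L\lesssim M^2$ and $f,g$ are supported in a ball of radius $4L$. We shall prove that
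$$|\mathcal D(Q(f,g))|\lesssim\kappa\sqrt\ell\,[f][g]\tag{5}$$
if either $L=\ell$ or the supports are at distance at least $L$.

To see that this suffices, take nested grids of sides $L=2^j\ell$, $j\ge0$, stopping at the first side that is at least $M^2$. Partition the pairs of points in (1) into three types:

- pairs in equal or touching cubes of side $\ell$;
- pairs in non-touching cubes of some side $L$ below the last, whose parents touch;
- the remaining pairs, which are at distance at least $M^2$.

Each cube has $O(1)$ partners. By (5) and superadditivity, each of the $O(\log M)$ scales contributes $O(\kappa\sqrt\ell\,[f]^2)$. By (1), the third type contributes $O(\|f\|_1^2/M^2)$. Since $n\le M^2$, this is $O(n^{1/4}M^{-1/2}[f]^2)$, and the theorem follows.

*Wave packets.* Centre the ball at the origin, and put $\eta(\zeta)=(\zeta,\sqrt{1-|\zeta|^2})$ for $\zeta\in\mathbb R^2$. By a finite partition of unity on $S^2$ and rotations, we may replace $Q(f,g)$ with $\langle u_f,u_g\rangle$. Here
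$$u_f=\chi(\zeta)\hat f(\alpha\eta(\zeta)),$$
and $\chi$ is smooth and supported in $|\zeta|\le1/10$. Inner products are taken in $L^2(d\zeta)$, so they are functions of $\alpha$.

Fix a smooth real $\nu$ supported in $[-1,1]^2$ with $\sum_{k\in\mathbb Z^2}\nu(\cdot-k)^2=1$. For $s\ge400$ and $h\in\mathbb R$, let $\mathcal F(s,h)$ be the set of pairs $b=(\zeta_b,y_b)$ with
$$\zeta_b\in s^{-1/2}\mathbb Z^2,\quad|\zeta_b|\le1/5,\quad y_b\in\sqrt s\,\mathbb Z^2\times\{h\}.$$
Put
$$e_b=\frac{\alpha\sqrt s}{2\pi}\,\nu(\sqrt s(\zeta-\zeta_b))\,e^{-i\alpha\eta(\zeta)\cdot y_b}.$$
For each $\alpha\in[1,2]$, Fourier series show that these functions form a Bessel system with bound one. They also show that $u=\sum_b\langle u,e_b\rangle e_b$ when $u$ is supported in $|\zeta|\le1/10$.

We use long packets $\tau\in\mathcal T=\mathcal F(L,0)$, with coefficients $f_\tau=\langle u_f,e_\tau\rangle$ and $g_\tau=\langle u_g,e_\tau\rangle$. We also use short packets $b\in\mathcal B$, where $\mathcal B$ is the union of the $\mathcal F(\ell,h)$ over $h\in\ell\mathbb Z$, $|h|\le5L$. For $b\in\mathcal F(\ell,h)$, put $p_b=\langle u_{f_h},e_b\rangle$, where $f_h$ is the restriction of $f$ to the slab $h\le x_3<h+\ell$. Then $u_f=\sum_{\mathcal B}p_be_b$, and (4) gives
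$$\sum_\tau\|f_\tau\|_2^2+\sum_b\|p_b\|_2^2\lesssim\|f\|_\square^2.\tag{6}$$

**Lemma 3.** *In this setting:*

*(a) $\sum_\tau\|f_\tau\|_A^2\lesssim L\|f\|_\square^2$ and $\sum_b\|p_b\|_A^2\lesssim\ell\|f\|_\square^2$.*

*(b) The matrix $(\|\langle e_\tau,e_b\rangle\|_A)$ has norm $O(L/\ell)$ from $\ell^2(\mathcal T)$ to $\ell^2(\mathcal B)$.*

*(c) $\sum_{b,b'}\|p_b\|_A\|p_{b'}\|_A\|\langle e_b,e_{b'}\rangle\|_A\lesssim\ell\|f\|_\square^2+\|f\|_1^2/\ell$.*

*(d) If the supports are at distance at least $L$, then $\sum_\tau\|f_\tau\|_A\|g_\tau\|_A\lesssim\|f\|_1\|g\|_1/L$.*

We have $\langle u_f,u_g\rangle=\sum_\tau f_\tau\bar g_\tau$. When $L=\ell$, (5) follows from Lemma 2, (6) and (a). For separated supports, we split the sum using the threshold $\lambda=\ell^{3/2}/L$.

*Packets with a sparse coefficient.* Let $S$ be any set of $\tau$ on which $\|g_\tau\|_A\le\lambda\|g_\tau\|_2$. Put $v=\sum_Sg_\tau e_\tau$ and $q_b=\langle v,e_b\rangle$. Then $\|v\|_{L^2(d\alpha d\zeta)}\lesssim\|g\|_\square$, and
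$$\sum_Sf_\tau\bar g_\tau=\langle u_f,v\rangle=\sum_bp_b\bar q_b.$$
By (b),
$$\sum_b\|q_b\|_A^2\lesssim(L/\ell)^2\lambda^2\|g\|_\square^2=\ell\|g\|_\square^2.$$
Together with (6) and (a), this gives
$$\sum_b\|p_b\|_2\|q_b\|_A\lesssim\sqrt\ell\,[f][g],\qquad\sum_b\|p_b\|_A\|q_b\|_A\lesssim\ell\,[f][g].$$

For the remaining term of Lemma 2, choose unit vectors $c_b\in L^2[1,2]$ with $\int q_b\bar c_b=\|q_b\|_2$. Cauchy–Schwarz and (c) give
$$\sum_b\|p_b\|_A\|q_b\|_2=\int_1^2\Big\langle v,\sum_b\|p_b\|_Ac_be_b\Big\rangle d\alpha\lesssim\|g\|_\square\Big(\ell\|f\|_\square^2+\frac{\|f\|_1^2}\ell\Big)^{1/2}.$$
This is $O(\sqrt\ell\,[f][g])$, because $n\le\ell^2$. Lemma 2 now shows that $S$ contributes $O(\kappa\sqrt\ell\,[f][g])$. By symmetry, so does any set on which $\|f_\tau\|_A\le\lambda\|f_\tau\|_2$.

*The other packets.* Here $\|f_\tau\|_2\le\|f_\tau\|_A/\lambda$, and likewise for $g_\tau$. By Lemma 2 and (d), they contribute at most a constant times
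$$\Big(\frac\kappa\lambda+\kappa^2\Big)\frac{\|f\|_1\|g\|_1}L\le(\kappa\sqrt\ell+\kappa^2\ell)[f][g].$$
This proves (5). Lemmas 2 and 3 are proved in Appendix A. ∎

Knapp's example [6] shows that the exponent in $M\approx\sqrt n$ is optimal. Any $M$ radii miss a subinterval of $[1,2]$ of length $1/(M+1)$. The corresponding shell contains a box with sides of order $M^{-1/2},M^{-1/2},M^{-1}$. Let $\hat f$ be a smooth bump on this box and take $n=M^2$. Then $[f]^2$ and $\int_1^2\|\hat f_\alpha\|_2^2\,d\alpha$ are both of order $M^{-2}$, while every sample vanishes.

## 4 Regression over Point Charges

### 4.1 Arbitrary Frequencies

Let $\mathcal E(N,M)$ be the infimum of $\sup_{\mathcal P_N}|U-\tilde U|$ over all regressions (2).

**Theorem 4.** *Let $N\ge4$, $M\ge1$ and $R=\min(N^{5/3}M^{-19/18},\,N^2M^{-3/2})$. Then*
$$R\lesssim\mathcal E(N,M)\lesssim R\log^{5/2}(2M).$$

*Proof.* The critical length is $a=\max(1,N^{1/3}M^{-4/9})$, and $R=N^2M^{-3/2}/a$.

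*Upper bound.* It suffices to regress $U_\phi$. Up to a constant factor, the octave $[2^{-j},2^{1-j}]$ contributes to (3) the term
$$2^{-j}\int_1^2\beta_j(\alpha)\|\hat f_\alpha\|_2^2\,d\alpha.$$
Here $\beta_j=\hat\phi(2^{-j}\cdot)$, and $f$ is the image of $\rho$ under $x\mapsto2^{-j}x$. Note that $\|\beta_j\|_{C^1}\lesssim\min(1,8^j)$. Besides Theorem 1, we use stratified sampling.

**Lemma 5.** *For each $\beta\in C^1[1,2]$ and $m\ge0$, some $m$-node quadrature computes $\int_1^2\beta\|\hat f_\alpha\|_2^2\,d\alpha$ for all finite measures $f$, with error*
$$O\big(\|\beta\|_{C^1}(m+1)^{-3/2}\log^{1/2}(m+2)\,\|f\|_1^2\big).$$

Put $j_0=\lfloor\log a\rfloor$, and give $m_j=\lfloor M2^{-|j-j_0|/2}/6\rfloor$ nodes to octave $j$. Then $\sum_jm_j\le M$. By Lemma 5, the error in octave $j$ is at most a constant times
$$2^{-|j|}(m_j+1)^{-3/2}\log^{1/2}(2M)\,\|\rho\|_1^2.\tag{7}$$
With the allocation $j_0=0$, summing (7) shows that $U_\phi$ can be regressed, for all finite measures $\rho$, with error
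$$O\big(M^{-3/2}\log^{1/2}(2M)\,\|\rho\|_1^2\big).\tag{8}$$
This settles the case $a=1$.

If $a>1$, use (7) for $j>j_0$. These terms sum to $O(R\log^{1/2}(2M))$.

For $j\le j_0$, take $n=N/\max(1,8^j)\ge1$. A unit cube has $|f|$-mass $O(N/n)$, so $[f]^2\lesssim N^2/n$. Theorem 1 bounds the error in octave $j$ by a constant times
$$2^{5j/4}N^{5/4}(m_j+1)^{-1/2}\log^{5/2}(2M).\tag{9}$$
If $m_j<2$ or $\sqrt n\log^3m_j>m_j$, we discard the octave instead, and (4) gives the same bound. Since $a^{5/4}N^{5/4}M^{-1/2}=R$, the terms (9) sum to $O(R\log^{5/2}(2M))$.

*Lower bound.* Suppose a regression has error at most $\mathcal E$ on $\mathcal P_N$. Its error is the sum of a positively homogeneous term of degree one and a quadratic form
$$\mathcal R(\rho)=v_0\sum_kz_k^2+\sum_{k\ne l}z_kz_lE(r_k-r_l),\qquad E(x)=\frac1{|x|}-\sum_{m=1}^Mv_m\operatorname{sinc}(\alpha_m|x|).$$
Comparing the errors at $\rho$ and $\rho/2$ gives $|\mathcal R|\le6\mathcal E$ on $\mathcal P_N$.

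Put
$$E_a(x)=aE(ax),\qquad n=N/a^3=\min(N,M^{4/3}),\qquad\varepsilon=\mathcal E/(a^2N).$$
For $|x|>1$, Newton's theorem gives $E_a*\phi(x)=p(|x|)/|x|$, where
$$p=1-S,\qquad S(t)=\sum_mv_m\alpha_m^{-1}\hat\phi(a\alpha_m)\sin(a\alpha_mt).$$

The next lemma forces $p$ to have substantial energy on an interval of length $O(M)$. It is a form of the Welch bound [13]; see [5] for related inequalities.

**Lemma 6.** *If $d_j=\sum_{m=1}^Mc_m\cos(j\theta_m)$ with real $c_m,\theta_m$, then $d_0^2\le2\sum_{j=1}^{4M}d_j^2$.*

Apply it to $d_j=S(8j+4)-S(8j-4)$. With $t_j=8j-4$, we have $d_0=2-2p(t_1)$ and $d_j=p(t_j)-p(t_{j+1})$ for $j\ge1$. Hence
$$2\le(2+\sqrt8)\Big(\sum_{j=1}^{4M+1}p(t_j)^2\Big)^{1/2}.\tag{10}$$

In the other direction, testing the regression on needles and caps bounds $p$ from above.

**Lemma 7.** *Let $N\ge4$ and $|\mathcal R|\le6\mathcal E$ on $\mathcal P_N$. For any $1\le a\le N^{1/3}$, define $n=N/a^3$, $\varepsilon$ and $p$ as above. If $L\ge4$ and $t_1,\dots,t_k\in[L,2L]$ have mutual distances at least 2, then*
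$$\sum_{j=1}^k|p(t_j)|\lesssim\varepsilon\big(kL/n+k^{2/3}\big).$$

Among the points of (10) that lie in $[L,2L]$, the $k$-th largest value of $|p|$ is thus $O(\varepsilon(L/n+k^{-1/3}))$. Their squares sum to $O(\varepsilon^2(L^3/n^2+L^{1/3}))$. Summing over dyadic $L\le36M$ and using (10),
$$1\lesssim\varepsilon\big(M^{3/2}/n+M^{1/6}\big)\le2\varepsilon M^{3/2}/n.$$
Therefore $\mathcal E\gtrsim a^2NnM^{-3/2}=R$. Lemmas 5–7 are proved in Appendix B. ∎

Up to logarithmic factors, the number of frequencies needed for an error $\epsilon\le1$ per atom, that is, a total error $\epsilon N$, is therefore
$$\min\big(N^{12/19}\epsilon^{-18/19},\ (N/\epsilon)^{2/3}\big).$$
For fixed $\epsilon$, the hardest configurations have charged domains of width about $N^{1/19}$.

### 4.2 Equally Spaced Frequencies

No choice of weights brings a full uniform grid close to this rate.

**Corollary 8.** *There is $\epsilon_0>0$ with the following property. If $N\ge4$, $0<\epsilon\le\epsilon_0$, and a regression (2) with $\alpha_m=mh$ has error at most $\epsilon N$ on $\mathcal P_N$, then $M\gtrsim N/\epsilon$.*

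*Proof.* Lemma 7 with $a=k=1$ gives $|p(t)|\lesssim\epsilon(1+t/N)$ for $t\ge4$. Since $p=1$ at every multiple of $\pi/h$, we get $h\lesssim\epsilon/N$.

The function $F(t)=S(t)/t$ is even, bounded and of exponential type at most $Mh$. It equals $1/t+O(\epsilon)$ for $t\ge4$. Bernstein's inequality gives $\|F\|_\infty\le\frac12+4Mh\|F\|_\infty$. If $Mh\le1/100$, then $\|F\|_\infty\le1$, so $|F(4)-F(8)|\le1/25$. This contradicts $F(4)-F(8)=1/8+O(\epsilon)$. Hence $Mh>1/100$. ∎

## 5 Regression over Electronic Densities

Electrons overlap the nuclei, so high frequencies now matter and the exponents change.

**Theorem 9.** *Let $M\ge1$, $1\le D\le\infty$ and $r=\min(M^{-9/8},(D/M)^3)$.*

*(i) Some regression (2) has error $O(r\log^6(2M))$ on $\mathcal L_D$.*

*(ii) For any $\alpha_1,\dots,\alpha_M>0$, there are $\rho_\pm\in\mathcal L_D$, with the same single nucleus, such that $\hat\rho_+=\hat\rho_-$ on every sphere $|\omega|=\alpha_m$ and $U(\rho_+)-U(\rho_-)\gtrsim r$.*

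*Proof.* (i) Take $\varphi=\phi-c\Delta\phi$, with $c$ chosen so that $\hat\varphi(\alpha)=1+O(\alpha^4)$. Then $K=V-V*\varphi$ is supported in the unit ball and has integral zero. For $\lambda\ge1$ put $\varphi_\lambda=\lambda^3\varphi(\lambda\cdot)$, so that $V-V*\varphi_\lambda=\lambda K(\lambda\cdot)$. The convolution of this kernel with a 1-Lipschitz function is $O(\lambda^{-3})$. Thus, on $\mathcal L_D$,
$$U=U_{\varphi_\lambda}-\lambda\,(V*\varphi)(0)\sum_kz_k^2+O(\lambda^{-3}).$$

The proof of (8) applies equally to $\varphi$. By scaling, $U_{\varphi_\lambda}$ is regressed with error $O(\lambda M^{-3/2}\log^{1/2}(2M))$. The choice $\lambda=M^{3/8}$ gives the rate $M^{-9/8}$.

Now let $D<\infty$. The even Schwartz function $F(\alpha)=\hat\varphi(\alpha/\lambda)\|\hat\rho_\alpha\|_2^2$ vanishes at zero and has spectrum in $[-3D,3D]$. Poisson summation gives
$$\int_0^\infty F=\frac1D\sum_{m\ge1}F(m/D).$$
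The terms $m>M$ contribute $O(\lambda e^{-c\sqrt{M/(D\lambda)}})$. This is $O(\lambda^{-3})$ for $\lambda=M/(CD\log^2(2M))$ with $C$ large, which gives the second rate. If this $\lambda$ is less than one, the zero regression suffices, since $|U|\lesssim1$ on $\mathcal L_D$.

(ii) Put $\lambda=C\max(M^{3/8},M/D)$ with $C$ large, and $\alpha_0=0$. Apply Lemma 6 to the $M+1$ angles $\alpha_m/\lambda$. On the corresponding cosine sums, $d_0$ is a linear functional of $(d_j)_{j=1}^{4M+4}$ with norm at most $\sqrt2$. Representing this functional by a vector gives a real even sequence $(c_j)_{|j|\le4M+4}$ with
$$c_0=1,\qquad\sum_jc_j^2\le2,\qquad\sum_jc_je^{ij\alpha_m/\lambda}=0\quad(0\le m\le M).$$

Fix a smooth even $\gamma$ supported in $(-1/2,1/2)$, with $\gamma(0)>0$ and $\|\gamma'''\|_\infty\le1/4$. Define
$$\Gamma(t)=\sum_jc_j\gamma(t-j),\qquad g(x)=-\frac{\Gamma'(\lambda|x|)}{\lambda^2|x|}.$$
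Since $\Gamma'(t)/t=\int_0^1\Gamma''(ut)\,du$, the function $g$ is $\frac14$-Lipschitz. It is supported in $|x|\le9M/\lambda\le D$. By Cauchy–Schwarz, $\|g\|_1\lesssim\lambda^{-4}M^{3/2}$, so $\|g\|_1\le1/2$.

Integration by parts gives $\hat g(\omega)=2\pi\lambda^{-4}\hat\Gamma(|\omega|/\lambda)$. This vanishes at the origin and on all $M$ spheres. Solving the radial Poisson equation gives
$$V*g(x)=\frac{4\pi}{\lambda^4|x|}\int_0^{\lambda|x|}\Gamma.$$
Hence $V*g(0)=4\pi\gamma(0)\lambda^{-3}$. Since $\|\Gamma\|_2\lesssim1$, we also have $|V*g(x)|\lesssim\lambda^{-7/2}|x|^{-1/2}$.

Let $\rho_1=\frac14(1-|x|)_++|g|$ and $Z=\int\rho_1\in[1/4,1]$. The densities $\rho_\pm=Z\delta_0-\rho_1\pm g$ belong to $\mathcal L_D$, and
$$U(\rho_+)-U(\rho_-)=4\int V*g\;d(Z\delta_0-\rho_1)=16\pi Z\gamma(0)\lambda^{-3}+O(\lambda^{-7/2}).$$
For $C$ large, this is at least a constant times $r$. ∎

Up to logarithmic factors, a small error $\epsilon$ on $\mathcal L_D$ thus takes $\min(D\epsilon^{-1/3},\epsilon^{-8/9})$ frequencies. The lower bound holds for any function of the sampled data, even one that is also given the nuclei and the Fourier phases.

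## 6 Conclusion

The Fourier exponent $1+\delta$ of [9] can be lowered to $1/3$ for Lipschitz densities of bounded radius, and to $8/9$ uniformly in the radius. Neither can be lowered further. For linear regression over $N$ separated point charges at a fixed error per atom, the optimal exponent of $N$ is $12/19$. In each case the cost is polynomial for Fourier invariants and at most logarithmic for wavelet invariants.

The upper and lower bounds differ by logarithmic factors, and the lower bound of Theorem 4 is proved only for linear regressions. All statements concern the worst case. The extremal densities are not claimed to be quantum ground states, for which smaller dictionaries may exist.

## Appendix A. Sampling Lemmas from Section 3

We use the Carlson–Beurling inequality in the form
$$\|p\|_A\lesssim s^{1/2}\|p\|_2+s^{-1/2}\|p'\|_2,\qquad1\le s\lesssim M^2.\tag{11}$$
To prove it, extend $p$ to the line by reflection and a fixed cutoff. Then apply Cauchy–Schwarz to its Fourier transform, with the weight $1+t^2/s^2$. In particular, $\beta$ and fixed powers of $\alpha$ have bounded norm in $A$.

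### A.1 Proof of Lemma 2

Theorem 1.1 of [4] provides absolute constants $\delta_0\le1$, $c_0$, $c_1$ with the following property. Let $X_1,\dots,X_M$ be independent copies of $X\in\mathbb C^d$, with $\|X\|_\infty\le1$. Let $T$ lie in the $\ell^1$ ball of radius $\sigma$. Suppose $0<\delta<\delta_0$ and
$$M\ge c_0\delta^{-2}\sigma^2\log(ed)\log^2(\sigma^2/\delta).$$
Then, with probability at least $1-2e^{-\delta^2M/\sigma^2}$,
$$\sup_{c\in T}\Big|\frac1M\sum_m|\langle c,X_m\rangle|^2-\mathbb E|\langle c,X\rangle|^2\Big|\le c_1\delta\Big(1+\sup_{c\in T}\mathbb E|\langle c,X\rangle|^2\Big).$$

Take $X=(e^{i\alpha t})_t$, with $t\in M^{-1}\mathbb Z\cap[-M^6,M^6]$. Take
$$T=\{c:\|c\|_1\le\sigma,\ \mathbb E|\langle c,X\rangle|^2\le1\},\qquad\delta=C\kappa\sigma.$$
Call $\sigma\in\{1,2,4,\dots\}$ admissible if $\delta<\delta_0$. For $C$ large the hypothesis holds for every admissible $\sigma$, and the failure probabilities sum to at most $1/M$.

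First let $\beta=1$. Let $p$ be an exponential sum on this grid whose coefficients have $\ell^1$ norm at most one. Choose the largest admissible $\sigma$ with $\sigma\|p\|_2\le1$. Then $1/\sigma\lesssim\|p\|_2+\kappa$, and the estimate for $\sigma p$ gives
$$|\mathcal D(|p|^2)|\lesssim\kappa\|p\|_2+\kappa^2.$$
If no $\sigma$ is admissible, then $\kappa\gtrsim1$ and this bound is trivial.

Any $p$ with $\|p\|_A<1$ is uniformly within $3/M$ of such a sum: discard $|t|>M^6$ and round $t$ to the grid. Since $1/M\le\kappa^2$, the bound holds on the unit ball of $A$. Polarization and homogeneity give the lemma for $\beta=1$. For general $\beta$, replace $p$ by $\beta p$. ∎

### A.2 Proof of Lemma 3

**(a)** Let $f$ be supported in $|x_3-h|\le4s$, and translate so that $h=0$. For $b\in\mathcal F(s,0)$, the substitution $\xi=\alpha\zeta$ gives
$$\langle u_f,e_b\rangle=\frac{\sqrt s}{2\pi\alpha}\int\chi(\xi/\alpha)\,\nu(\sqrt s(\xi/\alpha-\zeta_b))\,\hat f\big(\xi,\sqrt{\alpha^2-|\xi|^2}\big)\,e^{i(\xi,0)\cdot y_b}d\xi.$$
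Differentiating in $\alpha$ produces an amplitude of size $O(\sqrt s|\hat f|+|\partial_3\hat f|)$, supported in the same square. Parseval's identity in $y_b$, the bounded overlap of the squares and (4) give
$$\sum_b\|\partial_\alpha\langle u_f,e_b\rangle\|_2^2\lesssim s\|f\|_\square^2+\|x_3f\|_\square^2\lesssim s^2\|f\|_\square^2.$$
By (11), $\sum_b\|\langle u_f,e_b\rangle\|_A^2\lesssim s\|f\|_\square^2$. Apply this to $f$ with $s=L$, and to each $f_h$ with $s=\ell$.

**Kernel bounds.** For $v=(v',v_3)\in\mathbb R^3$ and $\xi\in\mathbb R^2$, put
$$P_\zeta v=\nabla_\zeta(\eta(\zeta)\cdot v)=v'-\frac{v_3\zeta}{\sqrt{1-|\zeta|^2}},\qquad W(\xi)=(1+|\xi|)^{-3}.$$
We abbreviate $P_{\zeta_b}$ to $P_b$. Note that $W(\xi)W(\xi')\le W(\xi\pm\xi')$, and that $W$ has bounded sums over uniformly separated sets.

Let $|\zeta_0|\le1/5$, and let $H$ be supported in $\zeta_0+s^{-1/2}[-1,1]^2$, with derivatives of order $k$ bounded by $C_ks^{k/2}$. If $s\le d\lesssim M^2$ and $|v_3|\lesssim d$, then
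$$\Big\|\int H(\zeta)e^{i\alpha\eta(\zeta)\cdot v}d\zeta\Big\|_A\lesssim s^{-1}W^2\Big(\frac{\sqrt s}dP_{\zeta_0}v\Big).\tag{12}$$

To see this, put $\zeta=\zeta_0+\xi/\sqrt s$ and $\Lambda=\sqrt s|P_{\zeta_0}v|/d$. Each exponential has norm $O((1+\Lambda)^{1/4})$ in $A$, which settles bounded $\Lambda$. The $\xi$-gradient of $\eta\cdot v$ has length $(\Lambda+O(1))d/s$, and its higher derivatives are $O(d/s)$. For large $\Lambda$, seven integrations by parts give a factor $\alpha^{-7}$ and an amplitude $O(\Lambda^{-7})$ that does not depend on $\alpha$. This proves (12).

Write $G_b(x)=\|\langle u_{\delta_x},e_b\rangle\|_A$. From (12), for $b\in\mathcal F(s,h)$ and $|x_3-h|\lesssim s$,
$$G_b(x)\lesssim s^{-1/2}W^2\big(P_b(x-y_b)/\sqrt s\big).\tag{13}$$
For $\tau\in\mathcal T$, and $b,b'\in\mathcal B$ at heights $h,h'$, (12) also gives
$$\|\langle e_\tau,e_b\rangle\|_A\lesssim\sqrt{\ell/L}\;W^2\big(P_\tau(y_\tau-y_b)/\sqrt L\big),\tag{14}$$
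$$\|\langle e_b,e_{b'}\rangle\|_A\lesssim W^2\Big(\frac{\sqrt\ell\,P_b(y_b-y_{b'})}{\ell+|h-h'|}\Big).\tag{15}$$
These inner products vanish unless the two centres $\zeta$ are within $3/\sqrt\ell$ of each other.

Finally, if $|v|\gtrsim d$, then summing over the centres of $\mathcal F(s,h)$ gives
$$\sum_{\zeta_0}W\big(\sqrt s\,P_{\zeta_0}v/d\big)\lesssim1.\tag{16}$$
Indeed, if $|v_3|\ge|v|/4$, the arguments are uniformly separated, because $\zeta\mapsto\zeta/\sqrt{1-|\zeta|^2}$ does not decrease distances. Otherwise $|P_{\zeta_0}v|\ge|v|/2$, and there are $O(s)$ terms of size $O(s^{-3/2})$.

**(b)** Fix a height $h$ and use (14). Each $b$ meets $O(L/\ell)$ centres $\zeta_\tau$, and for each of them $W^2$ has sum $O(1)$ over $y_\tau$. Each $\tau$ meets $O(1)$ centres $\zeta_b$, and for each of them $W^2$ has sum $O(L/\ell)$ over $y_b$. By Schur's test, this block has norm $O(\sqrt{L/\ell})$. There are $O(L/\ell)$ heights, so the whole matrix has norm $O(L/\ell)$.

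**(c)** We separate near and far interactions, as in Tomas's argument [12]. By (15), Schur's test and (a), the terms with $|h-h'|\le\ell$ sum to $O(\ell\|f\|_\square^2)$.

For the other terms use $\|p_b\|_A\le\int G_b\,d|f_h|$. Fix $x,x'$ in the slabs $h,h'$, and put $d=\ell+|h-h'|$. Then $|x-x'|\ge d/3$. For centres within $3/\sqrt\ell$ of each other,
$$P_b(x-x')=P_b(x-y_b)+P_b(y_b-y_{b'})+P_{b'}(y_{b'}-x')+O(\sqrt\ell).$$
Apply (13) twice and (15) once. Since $d\ge\ell$, the product of one factor $W$ from each bound is $O(W(\sqrt\ell P_b(x-x')/d))$. The other factors have a bounded sum over $y_b$, $y_{b'}$ and $\zeta_{b'}$. By (16),
$$\sum_{b\in\mathcal F(\ell,h)}\ \sum_{b'\in\mathcal F(\ell,h')}G_b(x)\,\|\langle e_b,e_{b'}\rangle\|_A\,G_{b'}(x')\lesssim1/\ell.$$
Integrating against $|f|\otimes|f|$ proves (c).

**(d)** If $|x-x'|\ge L$, then (13) and (16) give
$$\sum_\tau G_\tau(x)G_\tau(x')\lesssim\frac1L\sum_{\zeta_\tau}W\big(P_\tau(x-x')/\sqrt L\big)\lesssim\frac1L.$$
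Integrate against $|f|\otimes|g|$. ∎

## Appendix B. Regression Lemmas from Section 4

### B.1 Proof of Lemma 5

Assume $\|\beta\|_{C^1}\le1$. For $m\le1$ use zero weights. Otherwise choose independent uniform nodes $\alpha_i$, one in each of $m$ equal subintervals, with weights $\beta(\alpha_i)/m$.

By (1), it suffices to bound the error for $F_r(\alpha)=\beta(\alpha)\operatorname{sinc}(\alpha r)$, uniformly in $r\ge0$. The derivatives of $F_r$ in $\alpha$ and in $r$ are bounded independently of $r$. For fixed $r$, the error is therefore a sum of $m$ independent centred variables of size $O(m^{-2})$.

By Hoeffding's inequality and a union bound, some choice of nodes has error $O(m^{-3/2}\log^{1/2}m)$ for all $r\in m^{-2}\mathbb Z\cap[0,m^2]$. The derivative bound in $r$ extends this to $[0,m^2]$. For $r>m^2$ we have $|F_r|\le m^{-2}$. ∎

### B.2 Proof of Lemma 6

The symmetric matrix $T=(d_{i-j})_{i,j=1}^{4M}$ has rank at most $2M$. Hence
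$$(4Md_0)^2=(\operatorname{tr}T)^2\le2M\operatorname{tr}(T^2)\le8M^2\Big(d_0^2+2\sum_{j=1}^{4M}d_j^2\Big).$$
Rearranging gives the claim. ∎

### B.3 Proof of Lemma 7

**From point charges to densities.** Let $\rho$ consist of $m\le N/2$ separated charges in $[-1,1]$, not necessarily neutral. Take $\lfloor N/2m\rfloor$ translates of $\rho$ and as many of $-\rho$, and move them far apart. Their sum lies in $\mathcal P_N$, and $E$ vanishes at infinity. Therefore $|\mathcal R(\rho)|\lesssim m\mathcal E/N$.

Let $X,Y$ be disjoint finite sets with separated union and $|Y|\lesssim N$. Split them into parts of size at most $N/4$ and polarize. For all charges in $[-1,1]$, this gives
$$\Big|\sum_{x\in X,\,y\in Y}z_xz_yE(x-y)\Big|\lesssim(|X|+|Y|)\,\mathcal E/N.$$

Now let $F,G$ be real functions bounded by one, with supports at distance at least one. Suppose the supports are covered by $n_F$ and $n_G\lesssim n$ unit cubes. Then
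$$\Big|\iint F(x)G(y)E_a(x-y)\,dx\,dy\Big|\lesssim\varepsilon(n_F+n_G).\tag{17}$$
Indeed, the integral equals $a^{-5}\iint F(x/a)G(y/a)E(x-y)\,dx\,dy$. The last integral is an average of sums over two translates of $\mathbb Z^3$, with $O(a^3n_F)$ and $O(a^3n_G)$ points.

**Needles and caps.** Put $J_j=[t_j-\frac12,t_j+\frac12]$ and $B=\varepsilon(kL/n+k^{2/3})$. Fix $i\ge0$ and $0<\delta\le1/4$, and write $q=p^{(2i)}$ and $A_i=\|\Delta^i\phi_0\|_\infty$. For $|x|>1$,
$$E_a*\Delta^i\phi_0*\phi_0(x)=q(|x|)/|x|.$$
Choose $J_j'\subset J_j$ of length $\delta$, containing a point where $|q|$ is largest on $J_j$. Let $t_j'$ be its midpoint and $\mu_j=\min_{J_j'}|q|$. We claim that
$$\sum_j\mu_j\lesssim A_i\delta^{-2}B.\tag{18}$$

Put $\ell=Lk^{-1/3}\in[1,L]$ and $\sigma=\min(n,L^2/\ell)\ge1$. Divide the $t_j$ into $O(L/\ell)$ groups of diameter at most $\ell$. Consider a group with $k'$ members, and let $t$ be one of them. With $c=1/25$, define a cap, and one disc for each member:
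$$\Sigma=\{t\eta:\eta\in S^2,\ |\eta-(0,0,1)|^2\le c\delta\sigma/L^2\},$$
$$D_j=\{(x',t-t_j'):|x'|^2\le c\delta\ell\}.$$
For $x\in D_j$ and $y=t\eta\in\Sigma$,
$$|x-y|^2-t_j'^2=|x'|^2-2t\,\eta'\cdot x'+2t\,x_3(1-\eta_3).$$
Since $\sigma/L^2\le1/\ell$ and $|x_3|\le2\ell$, the right side is at most $9c\delta L$ in absolute value. As $t_j'\ge7L/8$, it follows that $|x-y|\in J_j'$.

Let $g$ be area measure on $\Sigma$. Let $f$ be the sum of the area measures on the discs with $\mu_j>0$, each multiplied by the sign of $q$ on $J_j'$. Apply (17) to constant multiples of $A_i^{-1}\Delta^i\phi_0*f$ and $\phi_0*g$. These functions are bounded, their supports are at distance at least 2, and $n_F\lesssim k'\ell$, $n_G\lesssim\sigma$. We obtain
$$\frac{\delta^2\ell\sigma}L\sum_{j\in\text{group}}\mu_j\lesssim A_i\varepsilon(k'\ell+\sigma).$$
Summing over the groups gives
$$\sum_j\mu_j\lesssim A_i\delta^{-2}\varepsilon\big(kL/\sigma+L^2/\ell^2\big).$$
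Here $kL/\sigma\le kL/n+k\ell/L$, and $k\ell/L=L^2/\ell^2=k^{2/3}$. This proves (18).

**Passing to point values.** The frequencies are unrestricted, so we must still control the oscillation of $q$ on $J_j'$. On an interval of length one, $\sup|q'|\le2\sup|q|+\sup|q''|$. Also $\sup_{J_j}|q|\le\mu_j+\delta\sup_{J_j}|q'|$. Since $\delta\le1/4$, these give
$$\sup_{J_j}|q|\le2\mu_j+2\delta\sup_{J_j}|q''|.$$

Put $X_i=\sum_j\sup_{J_j}|p^{(2i)}|$ and take $\delta=2^{-i-2}$. By (18),
$$X_i\le C4^iA_iB+2^{-i-1}X_{i+1}.$$
Since $p$ is a finite trigonometric sum, $X_i$ grows at most exponentially in $i$. Iterating therefore gives
$$X_0\le CB\sum_{i\ge0}2^{-i(i+1)/2}4^iA_i\lesssim B,$$
because $A_i\le C^{i+1}((2i)!)^2$. ∎
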